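\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osig}{\overline{\sigma}}
\newcommand{\bJW}{\hat\beta_{\mathrm{JW}}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}

\title{The price of unknown groups: minimax linear regression
under latent group heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unobserved level shifts can confound a regression. We study a linear model whose
intercept is constant on unknown consecutive groups of at least $m$ observations.
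The groups and their levels may depend arbitrarily on the regressors, and the jumps
may have any size. We determine the minimax error for the slope up to a constant
factor. For i.i.d.\ regressors it is $n^{-1/2}+n^{-1/6}/m$. Groups of bounded size
thus give the rate $n^{-1/6}$, and root-$n$ estimation tolerates order $n^{2/3}$
well-spaced change points. A uniformly asymptotically normal root-$n$ estimator
exists if and only if $m/n^{1/3}\to\infty$, and it can then be taken efficient.
The general formula covers every Gaussian regressor with stationary increments.
With $k=n/m$, not knowing the groups costs a factor $k^{1/3}$ for a linear trend
and, for long groups, $k^{1/5}$ for a random walk. A linear-time estimator attains
all these rates without locating any change point.
\end{abstract}

\section{Introduction}
A regression intercept often moves between unobserved levels for reasons that also
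move the regressors. Baseline air pollution is one example. An instrument record
with a trend and undocumented recalibrations is another. If the dates of the shifts
are known, one removes a mean from each group and estimates the slope from what
remains. This paper determines how much is lost when the dates are unknown.

Our starting point is \citet{LY}, who consider
$y_i=x_i^\top\beta+\nu_i+\varepsilon_i$ with a piecewise constant intercept and
heterogeneous error variances. Like \citet{Lin} and \citet{YY}, they are motivated
by sublinear expectation \citep{Peng}. They remove a mean from each of many short
windows and prove root-$n$ asymptotic normality. Their theory assumes that the
intercept is independent of the regressors, which excludes confounding. It also
assumes that every group size is a multiple of the window size, which puts the
change points on a known grid. Without these assumptions, unit jumps about $m$
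apart, signed to agree with the regressor, bias their estimator by order $1/m$.

Other approaches either recover the groups or treat the shifts as outliers.
\citet{BP} obtain the known-group limit law for a fixed number of detectable
breaks. With many groups, some too weak to detect, that reasoning is unavailable.
Alternatively, differencing turns $k$ level shifts into $k$ outliers; \citet{SP}
use a similar reduction for confounders that are sparse in an orthonormal basis.
This view suggests a barrier at $k=\sqrt n$. For a Gaussian location parameter with
$k$ arbitrarily placed mean shifts, \citet{KG} show that the minimax error is of
order $k/\{n\sqrt{\log(ek^2/n)}\}$ for $\sqrt n<k\le n/4$. It decays only
logarithmically when $k\asymp n$.

We show that a minimum group size $m$ changes the answer. For i.i.d.\ regressors,
and all $m$ between a constant and $n/8$, the minimax error is of order
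\begin{equation}\label{eq:iid}
 \frac1{\sqrt n}+\frac{1}{m\,n^{1/6}} .
\end{equation}
The barrier moves from $\sqrt n$ groups to $n^{2/3}$, and the rate stays polynomial
even with a linear number of groups. This is one case of a finite-sample formula
that also covers persistent and trending regressors (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). We further find the exact condition under which the
asymptotic normality of \citet{LY} survives without their two assumptions
(Theorem~\ref{thm:normal}). To our knowledge, no minimax rate for this problem was
previously known.

The estimator rests on a simple observation: next to a change point there is no
other change point. Data near a jump are therefore unconfounded. We cannot tell
where weak jumps are, but weighting local slopes by an unbiased estimate of the
nearby squared jump gives an exactly unbiased estimating equation. If these weights
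are too small to be useful, the jumps are weak enough for the short-window
estimator to work. Minimum spacing has been used before to obtain exactly unbiased
estimates of the noise variance \citep{HNX}.

The lower bound matches moments of two mixtures, a method that also produces the
exponent $1/6$ for two-component mixtures \citep{HK,WY}. The difficulty here is
that spacing forces the random jumps to be dependent. We take them from a
monomer--dimer model \citep{HL} and control the relative entropy through posterior
means, as in \citet{Verdu}.

Section~\ref{sec:method} gives the model and the estimator, and
Section~\ref{sec:theory} states the main results. Section~\ref{sec:ex} evaluates
the rate for common designs, and Section~\ref{sec:conc} concludes. The Appendix
contains the proofs.

\section{Methodology}\label{sec:method}
\subsection{Model setup}
We observe
\begin{equation}\label{eq:model}
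 y_i=x_i^\top\beta+\nu_i+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
where $\beta\in\R^p$, and we write $X$ for the design matrix. Let $\Theta_m$ be the
set of vectors in $\R^n$ whose maximal constant runs all have length at least $m$,
and put $k=n/m$. An interval \emph{contains a change point} if it contains $i$ and
$i+1$ with $\nu_i\ne\nu_{i+1}$. For $\nu\in\Theta_m$, an interval of length at most
$m$ contains at most one change point.

\begin{assumption}\label{as:model}
The intercept $\nu$ lies in $\Theta_m$ and may depend on $X$ in any way. Given
$(X,\nu)$, the errors are independent, with $\E\varepsilon_i=0$,
$\E\varepsilon_i^2\le\osig^2$ and $\E\varepsilon_i^4\le3\osig^4$.
\end{assumption}

Normal errors with arbitrary variances up to $\osig^2$ are included. Our object is
the minimax risk
\[
 \mathcal R(X)=\inf_{\hat\beta}\,\sup\,\E\bigl[\|\hat\beta-\beta\|^2\mid X\bigr],
\]
where the supremum runs over $\beta\in\R^p$, $\nu\in\Theta_m$ and the error laws.
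Maximizing over $\nu$ after $X$ is revealed is also what Peng's nonlinear
independence of $\nu$ from $X$ prescribes.

The answer depends on how much the regressors vary over intervals of each length.
For an interval $I$, let $\bar x_I$ be the mean of the $x_i$ on $I$ and let
$S_I=\sum_{i\in I}(x_i-\bar x_I)(x_i-\bar x_I)^\top$. Let $\mathcal I_s$ be the
partition of $\{1,\dots,n\}$ into $\lfloor n/s\rfloor$ consecutive intervals of
length $s$, the last absorbing the remainder. For $I\in\mathcal I_s$, let $I^+$ be
the union of $I$ and its successor, if there is one. A \emph{scale function} is a
nondecreasing $\gamma:[1,\infty)\to(0,\infty)$ with $\gamma(s)/s$ nonincreasing.

\begin{definition}\label{def:reg}
Fix a scale function $\gamma$ and $K\ge1$. For $I\in\mathcal I_s$ put
$a_I=\{\tr S_{I^+}/(s\gamma(s)^2)\}^{1/2}$. Call $I$ \emph{regular} if $a_I\le K$
and $\lambda_{\min}(S_I)\ge s\gamma(s)^2/K^2$. The design is \emph{regular at scale
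$s$} if at least $99\%$ of the intervals in $\mathcal I_s$ are regular and
$\sum_{I\in\mathcal I_s}a_I^6\le K^6n/s$.
\end{definition}

Thus $\gamma(s)$ is the typical standard deviation of the regressors over $s$
consecutive observations. Regularity can be checked from $X$, and it holds widely.

\begin{proposition}\label{prop:design}
\textup{(a)} Let the $x_i$ be i.i.d.\ with $\E\|x_1\|^6<\infty$ and positive
definite covariance $\Sigma$, and take $\gamma\equiv1$. There are $K$ and $s_0$
such that the probability of regularity at scale $s$ tends to one as $n\to\infty$,
uniformly in $s_0\le s\le n$.

\textup{(b)} Let $p=1$ and let $(x_i)$ be Gaussian with stationary increments,
possibly with drift. Write
$\E(x_{i+1}-x_i)(x_{j+1}-x_j)=\int_{[-\pi,\pi]}\cos\{(i-j)\omega\}F(d\omega)$,
suppose $F\neq0$, and take $\gamma(s)^2=\int\min(s^2,\omega^{-2})F(d\omega)$.
For every $2\le s\le n$, the design is regular at scale $s$ with probability at
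least $1-C/K$, where $C$ is universal.
\end{proposition}

The rate is defined by
\begin{equation}\label{eq:rate}
\begin{gathered}
 s_*=\min\{s\ge1:\ s^2\gamma(s)\ge m^2\gamma(m)/k\},\\
 r_0=\frac1{\sqrt n\,\gamma(m)},\qquad
 b_*=\frac{s_*}{m^{3/2}\gamma(s_*)},\qquad
 r=b_*^{2/3}r_0^{1/3}.
\end{gathered}
\end{equation}
We have $s_*\le m$, so $b_*\le\sqrt k\,r_0$. Together with the definition of $s_*$
this gives
\begin{equation}\label{eq:facts}
 r_0\le\frac1{\sqrt n\,\gamma(s_*)}\le r\le k^{1/3}r_0 ,
\end{equation}
and the middle inequality is an equality when $s_*>1$.

Fix a power of two $s_0\ge2$. Let $\ell$ be the power of two in $(m/48,m/24]$. Let
$n_0$ be the smaller of $\ell$ and the least power of two that is at least
$\max(s_0,s_*)$. Then $s_*/48\le n_0\le2s_0s_*$. We call the members of
$\mathcal I_\ell$ \emph{blocks} and those of $\mathcal I_{n_0}$ \emph{windows}.

\begin{assumption}\label{as:design}
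We have $24s_0\le m\le n/8$, and the design is regular at scales $\ell$ and $n_0$.
\end{assumption}

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on
$(p,K,s_0)$.

\begin{remark}
If the groups are revealed, the minimax error is of order $\osig r_0$. Indeed, a
fixed fraction of the blocks are regular and contain no change point, which gives
the upper bound. Groups of length about $96\ell$ carry within-group information at
most $Cn\gamma(m)^2/\osig^2$, which gives the lower bound. So $r/r_0$ will be the
price of unknown groups.
\end{remark}

\subsection{Our approach: jump weighting}
Arrange the blocks into $N$ consecutive \emph{frames} of eleven blocks, discarding
any blocks left over. Number the blocks of a frame $1,\dots,11$, and call the union
of blocks $2,\dots,9$ its \emph{core}. A frame is \emph{good} if all its blocks,
and at least half of the windows in its block $4$, are regular. In a good frame
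$f$, let
\[
 \hat b_{f,q}=S_q^{-1}\sum_{i\in\text{block }q}(x_i-\bar x_q)y_i,\qquad
 \Delta_f(q,q';q'')=\bar y_{q'}-\bar y_q-(\bar x_{q'}-\bar x_q)^\top\hat b_{f,q''}.
\]
The contrast $\Delta_f$ measures the change of level from block $q$ to block $q'$,
using the slope fitted on block $q''$. Its value does not depend on $\beta$.

\medskip\noindent\textbf{Step 1. Screening out large jumps.}
Let $\mathcal F$ consist of the $M=\lceil N/10\rceil$ good frames with the smallest
$|Q_f|$, where $Q_f=\Delta_f(1,10;11)$. Ties are broken by position.

\medskip\noindent\textbf{Step 2. Weighting by the remaining jumps.}
Put
\[
 W_f=\frac{\ell}{\osig^2}\,\Delta_f(3,5;7)\,\Delta_f(2,6;8),\qquad
 \overline W=\frac1M\sum_{f\in\mathcal F}W_f .
\]

\noindent\textbf{Step 3. Choosing between two slopes.}
Let $\mathcal W$ be the set of regular windows in the blocks $4$ of the frames in
$\mathcal F$. The estimator of \citet{LY}, restricted to these windows, is
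\[
 \hat\beta_{\mathrm{EM}}=\Bigl(\sum_{I\in\mathcal W}S_I\Bigr)^{-1}
 \sum_{I\in\mathcal W}\sum_{i\in I}(x_i-\bar x_I)y_i .
\]
With $\lambda=r_0/r$, the \emph{jump-weighted estimator} is
\[
 \bJW=\begin{cases}
 \sum_{f\in\mathcal F}W_f\,\hat b_{f,9}\big/\sum_{f\in\mathcal F}W_f,
   &\overline W\ge\lambda,\\[3pt]
 \hat\beta_{\mathrm{EM}},&\overline W<\lambda .
 \end{cases}
\]
For fixed $p$ it takes $O(n)$ operations. Apart from the description of the design,
it uses only $m$ and $\osig$.

\section{Theory}\label{sec:theory}
\subsection{Theoretical properties of $\bJW$}
In this subsection and the next, $X$ is fixed. Let $h_f$ be the jump of $\nu$
inside the core of frame $f$, with $h_f=0$ if there is none. The first lemma
records what spacing gives us.

\begin{lemma}\label{lem:frame}
Let Assumptions~\ref{as:model} and~\ref{as:design} hold with $\osig=1$, and fix
$\nu$. In a good frame, $w_f:=\E W_f$ is nonnegative, and $w_f=\ell h_f^2$ if block
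$4$ contains a change point. Moreover,
\[
 \E\{W_f(\hat b_{f,9}-\beta)\}=0,\qquad
 \E W_f^2+\ell\gamma(\ell)^2\,\E\|W_f(\hat b_{f,9}-\beta)\|^2\le C(1+\ell^2h_f^4).
\]
\end{lemma}

If the average of the $w_f$ is $\bar w$, the weighted slope has error about
$r_0/\bar w$, while $\hat\beta_{\mathrm{EM}}$ has bias at most about
$b_*\sqrt{\bar w}$. Both equal $r$ at $\bar w=\lambda$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:model} and~\ref{as:design},
$\E\bigl[\|\bJW-\beta\|^2\mid X\bigr]\le C\osig^2r^2$.
\end{theorem}

\begin{remark}
Knowledge of $m$ can be traded for a logarithm by the method of \citet{Lepski}.
Suppose Assumption~\ref{as:design} holds for each $m_j=24s_02^j\le n/8$, $j\ge0$.
Around the estimator tuned to $m_j$, take the ball of radius
$(j+1)\sqrt{2C/\epsilon}\,\osig r(m_j)$. By Chebyshev's inequality, with
probability at least $1-\epsilon$ all balls with $m_j\le m$ contain $\beta$. Choose
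a point in the longest initial sequence of balls with nonempty intersection. Since
$r(m')\le Cr(m)$ for $m/2\le m'\le m$, its error is then at most
$C\epsilon^{-1/2}\osig r\log m$.
\end{remark}

\subsection{The minimax lower bound}
We construct a random intercept that imitates a regressor on average. The data
under two opposite slopes will then be mirror images with nearly zero mean, so that
they differ essentially through third moments. The next lemma makes this precise
for dependent perturbations. Below, $Z\sim\mathcal N(0,I_n)$ is independent of
everything else, and tensors carry the Euclidean norm.

\begin{lemma}\label{lem:kl}
Let $B_1,\dots,B_J$ be independent random vectors in $\R^n$. Suppose $B_j$ vanishes
outside a set $E_j$ of coordinates, where $E_j\cap E_{j'}=\emptyset$ for
$|j-j'|\ge2$. Let $0<\alpha\le\eta$ and $0\le\kappa_j\le1/\eta$, and suppose
\[
 \|B_j\|\le\eta\kappa_j,\qquad
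 \|\E B_j^{\otimes d}\|\le\alpha\kappa_j(\eta\kappa_j)^{d-1}
 \quad\text{for all odd }d .
\]
Independently, let $\xi$ be uniform on the sequences in $\{0,1\}^J$ with no two
adjacent ones. Put $\mu=\E\sum_j\xi_jB_j$ and $\theta=\sum_j\xi_jB_j-\mu$. Then,
with $C$ universal,
\[
 \mathrm{KL}(\theta+Z\,\|\,-\theta+Z)\le C\alpha^2\eta^4\sum_j\kappa_j^6 .
\]
\end{lemma}

For an integer $L\ge m$ with $n\ge4L$, let $D_1,\dots,D_{J+1}$ be the members of
$\mathcal I_{2L}$. Put $D_j^*=D_{j-1}\cup D_j\cup D_{j+1}$, with $D_0=\emptyset$.
For $g\in\R^n$ write $V(g;D)=\sum_{i,i+1\in D}|g_{i+1}-g_i|$.

\begin{lemma}\label{lem:mimic}
Let $g\in\R^n$ and $0<\alpha\le\eta$. Suppose that for $1\le j\le J$,
\[
 \min_{t\in\R}\|(g-t)\one_{D_j^*}\|\le\alpha\kappa_j,\qquad
 \sqrt L\,V(g;D_j^*)\le\eta\kappa_j .
\]
Then there is a random $\nu\in\Theta_m$ with $\|\nu\|_\infty\le CL\|g\|_\infty$ and
\[
 d_{\mathrm{TV}}(\nu-g+Z,\ g-\nu+Z)\le
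 C\alpha(\kappa_1+\kappa_J)+C\Bigl(\alpha^2\eta^4\sum_j\kappa_j^6\Bigr)^{1/2},
\]
where $C$ is universal.
\end{lemma}

\begin{theorem}[Minimax rate]\label{thm:lower}
Let Assumption~\ref{as:design} hold. Even if the errors are known to be i.i.d.\
$\mathcal N(0,\osig^2)$, every estimator satisfies
\[
 \sup_{\beta\in\R^p,\ \nu\in\Theta_m}
 P\bigl(\|\hat\beta-\beta\|\ge c\,\osig r\mid X\bigr)\ge\tfrac13 .
\]
Consequently $c\,\osig^2r^2\le\mathcal R(X)\le C\osig^2r^2$.
\end{theorem}

For $\gamma\equiv1$ we get $s_*=\max\{1,(m^3/n)^{1/2}\}$, which gives
\eqref{eq:iid}. In general, when $s_*>1$ the rate is $1/\{\sqrt n\,\gamma(s_*)\}$:
unknown groups of size $m$ are worth as much as known groups of size $s_*$.

\subsection{The threshold for asymptotic normality}
At $m\asymp n^{1/3}$ the rate is still $n^{-1/2}$, but normal inference is already
impossible.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
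Let the design be as in Proposition~\ref{prop:design}\textup{(a)}, and let
$m=m_n$.

\textup{(a)} If $m^3/n\to\infty$, there is an estimator such that, uniformly over
$\beta$ and all models satisfying Assumption~\ref{as:model},
\[
 \sqrt n(\tilde\beta-\beta)
 =\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n(x_i-\E x_1)\varepsilon_i+o_P(1).
\]
For i.i.d.\ $\mathcal N(0,\osig^2)$ errors its limit is
$\mathcal N(0,\osig^2\Sigma^{-1})$, the efficient limit under a constant intercept.

\textup{(b)} Suppose $\liminf m^3/n<\infty$ and the errors are i.i.d.\
$\mathcal N(0,\osig^2)$. There is no estimator and no matrix $\Gamma$ such that
$\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Gamma)$ along every sequence
of coefficients and of conditional laws of $\nu\in\Theta_m$ given $X$.
\end{theorem}

\subsection{Extension to $G$-normal errors}
\citet{LY} ask for a theory with maximally distributed intercepts, $G$-normal
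errors and nonlinear independence. Sequentially independent $G$-normal errors are
represented by a family of martingale difference laws with conditional variances in
$[\underline\sigma^2,\osig^2]$, which includes the i.i.d.\ $\mathcal N(0,\osig^2)$
law \citep{Peng}. For fixed group size, with the intercept path chosen after the
design and before the errors, the rate is unchanged.

\begin{theorem}\label{thm:G}
Let the design be as in Proposition~\ref{prop:design}\textup{(a)}. Fix $m\ge24s_0$
and $\underline\mu<\overline\mu$, and let $\nu$ range over
$\Theta_m\cap[\underline\mu,\overline\mu]^n$. Let the law of the errors given
$(X,\nu)$ range over any family of martingale difference laws that has conditional
variances at most $\osig^2$ and contains the i.i.d.\ $\mathcal N(0,\osig^2)$ law.
With probability tending to one, the minimax root mean squared error given $X$ lies
between two positive constant multiples of $n^{-1/6}$.
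\end{theorem}

\section{Examples}\label{sec:ex}
In Proposition~\ref{prop:design}(b), $\gamma(s)^2$ is comparable to $\E S_I/s$ for
$|I|=s\ge2$, as the proof shows. For fractional Brownian motion we may therefore
take $\gamma(s)=s^H$, and then $s_*=\max\{1,mk^{-1/(2+H)}\}$. A stationary process
corresponds to $H=0$ and a linear trend to $H=1$. Table~\ref{tab} lists the rates.

\begin{table}[h]
\centering
\caption{Minimax errors in units of $\osig$, with $k=n/m$}\label{tab}
\begin{tabular}{lll}
\toprule
Regressor & Known groups ($r_0$) & Unknown groups ($r$)\\
\midrule
I.i.d., or stationary Gaussian & $n^{-1/2}$ & $\max\{r_0,\ n^{-1/6}m^{-1}\}$\\
Gaussian random walk & $(nm)^{-1/2}$ & $\max\{k^{1/5}r_0,\ n^{-1/6}m^{-7/6}\}$\\
Fractional Brownian motion & $n^{-1/2}m^{-H}$ &
 $\max\{k^{H/(2+H)}r_0,\ n^{-1/6}m^{-1-H/3}\}$\\
Linear trend $x_i=i$ & $n^{-1/2}m^{-1}$ & $k^{1/3}r_0$\\
\bottomrule
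\end{tabular}
\end{table}

With a stationary regressor, long groups need not be known. With any of the other
three, the known-group rate is lost as soon as $k\to\infty$, however slowly. By
\eqref{eq:facts}, the linear trend pays the largest possible price.

\section{Conclusion}\label{sec:conc}
We have found the minimax rate for a regression slope under arbitrary confounding
by an intercept with unknown groups of a given minimum size. The rate depends on
the design only through its scale function and is attained by weighting data
according to the evidence for a jump nearby.

Several questions remain. Our theory conditions on the design, so it does not cover
lagged responses as regressors. Regressors that are themselves step functions with
long runs fail Assumption~\ref{as:design}, and their coefficients need not be
identified. Theorem~\ref{thm:G} is limited to fixed $m$, because the screening step
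uses independence of the errors. Finally, we do not know the exact cost of adapting
to $m$.

\appendix
\section{Proofs}
By scaling we take $\osig=1$. For consecutive $I,I'\in\mathcal I_s$, the analysis
of variance decomposition of $S_{I^+}$ gives
\begin{equation}\label{eq:anova}
 \tr S_I\le a_I^2s\gamma(s)^2,\qquad
 \|\bar x_{I'}-\bar x_I\|\le\sqrt2\,a_I\gamma(s).
\end{equation}
A scale function changes by a bounded factor when its argument does. Hence
$\gamma(\ell)\asymp\gamma(m)$ and $\gamma(n_0)\asymp\gamma(s_*)$.

\begin{proof}[Proof of Proposition~\ref{prop:design}]
(a) Since $|I^+|\le3s$, H\"older's inequality gives
$\sum_Ia_I^6\le18s^{-1}\sum_i\|x_i-\E x_1\|^6$. For large $K$, the law of large
numbers gives the sixth-moment condition at all scales. It also shows that, for
large $K$, the probability that a given interval is irregular tends to zero as
$s\to\infty$. Choose a power of two $s_0\ge2$ beyond which this probability is at
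most $1/200$. The indicators of irregularity are $1$-dependent. Chebyshev's
inequality now handles $s_0\le s\le\sqrt n$, and Markov's inequality handles
$s>\sqrt n$.

(b) Clearly $\gamma$ is a scale function. For $|I|=s\ge2$,
\[
 \E S_I=\int\frac{\varphi_s(\omega)}{\sin^2(\omega/2)}F(d\omega),\qquad
 \varphi_s(\omega)=\frac1s\sum_{d=1}^{s-1}(s-d)\sin^2\frac{d\omega}2
 =\frac s4\Bigl\{1-\frac{\sin^2(s\omega/2)}{s^2\sin^2(\omega/2)}\Bigr\},
\]
with the integrand extended continuously to zero. For $s|\omega|\le\pi$, the first
expression gives $\varphi_s\asymp s^3\omega^2$. Otherwise
$s|\sin(\omega/2)|\ge\sqrt2$, and the second gives $\varphi_s\asymp s$. Thus
$\E S_I\asymp s\gamma(s)^2$ with universal constants.

A nonnegative quadratic polynomial $S$ in a Gaussian vector satisfies
$\E S^3\le C(\E S)^3$ \citep[Theorem~5.10]{Janson} and
$P(S\le t\,\E S)\le C\sqrt t$ \citep[Theorem~8]{CW}. Hence $\E a_I^6\le C$, and
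each interval is irregular with probability at most $C/K$. Apply Markov's
inequality to $\sum_I a_I^6$ and to the number of irregular intervals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The variables $\Delta_f(3,5;7)$, $\Delta_f(2,6;8)$ and $\hat b_{f,9}-\beta$ use
disjoint blocks, so they are independent. Call their means $d_1$, $d_2$ and $d_3$.
The frame contains at most one change point, so there are three cases.
\begin{itemize}
\item If block $9$ contains it, then $d_1=d_2=0$.
\item If block $7$ contains it, then $d_2=0$ and $d_3=0$. If block $8$ does, then
$d_1=0$ and $d_3=0$.
\item Otherwise $d_3=0$, $d_1=\bar\nu_5-\bar\nu_3$ and $d_2=\bar\nu_6-\bar\nu_2$.
Since $\nu$ is monotone on the frame, $d_1d_2\ge0$. If block $4$ contains the
change point, then $d_1=d_2=h_f$.
\end{itemize}
This proves the claims about $w_f=\ell d_1d_2$ and
$\E\{W_f(\hat b_{f,9}-\beta)\}=\ell d_1d_2d_3$.

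On a regular block, the map $v\mapsto S_I^{-1}\sum_{i\in I}(x_i-\bar x_I)v_i$
annihilates constants and has operator norm at most $K/\{\sqrt\ell\,\gamma(\ell)\}$.
By \eqref{eq:anova}, the block means of $x$ in a good frame differ by at most
$C\gamma(\ell)$. It follows that
\[
 |d_1|+|d_2|+\gamma(\ell)\|d_3\|\le C|h_f|,\qquad
 \tr\operatorname{Var}(\hat b_{f,9})\le C/\{\ell\gamma(\ell)^2\}.
\]
It also follows that the random part of each contrast is a linear form in the
errors whose squared coefficients sum to at most $C/\ell$. Multiply the second
moments, using that $d_1=d_2=0$ whenever $d_3\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\nu$. Since $n\ge192\ell$, we have $N\ge17$ and $n/\ell\le12N$. At most
$0.12N$ frames have an irregular block. At most $0.24N$ frames have more than half
of the windows in block $4$ irregular. Two consecutive frames have total length
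less than $23\ell<m$, so at least $\lfloor N/2\rfloor\ge0.47N$ frames contain no
change point. Hence there is a set $\mathcal F_0$ of $M$ good frames without change
points. In particular Step~1 is well defined, and $M\asymp k$.

\emph{Screening.} In a good frame let $\zeta_f=Q_f-\E Q_f$. The coefficient bound
in the previous proof gives $\E\zeta_f^4\le C/\ell^2$. If $h_f\ne0$, then
$Q_f=h_f+\zeta_f$. If $f\in\mathcal F_0$, then $Q_f=\zeta_f$. By the choice of
$\mathcal F$, we have $\sum_{\mathcal F}Q_f^4\le\sum_{\mathcal F_0}Q_f^4$. Therefore
\begin{equation}\label{eq:screen}
 \E\sum_{f\in\mathcal F}\ell^2h_f^4
 \le8\ell^2\,\E\sum_{f\in\mathcal F}(Q_f^4+\zeta_f^4)
 \le16\ell^2\sum_{f\text{ good}}\E\zeta_f^4\le CM .
\end{equation}

\emph{The weighted slope.} The set $\mathcal F$ is independent of the errors in the
cores. Put $U=M^{-1}\sum_{\mathcal F}W_f(\hat b_{f,9}-\beta)$ and
$\bar w=M^{-1}\sum_{\mathcal F}w_f$. Conditioning on $\mathcal F$ and using
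Lemma~\ref{lem:frame} and \eqref{eq:screen}, we obtain
\begin{equation}\label{eq:UW}
 \E\|U\|^2\le\frac{C}{M\ell\gamma(\ell)^2}\le Cr_0^2,\qquad
 \E(\overline W-\bar w)^2\le\frac Ck .
\end{equation}
On $\{\overline W\ge\lambda\}$ we have $\|\bJW-\beta\|\le\|U\|/\lambda$. This event
contributes at most $Cr_0^2/\lambda^2=Cr^2$ to the risk.

\emph{The window estimator.} The matrix $A=\sum_{\mathcal W}S_I$ has
$\lambda_{\min}(A)\ge cM\ell\gamma(n_0)^2$. The part of
$\hat\beta_{\mathrm{EM}}-\beta$ due to the errors has second moment at most
$\E\tr A^{-1}\le C/\{n\gamma(s_*)^2\}$, which is at most $Cr^2$ by
\eqref{eq:facts}.

For the part due to $\nu$, a frame contributes only if one of its windows in
$\mathcal W$ contains a change point. Then $|h_f|=\sqrt{w_f/\ell}$, and on that
window $\|\sum_i(x_i-\bar x_I)\nu_i\|\le Kn_0\gamma(n_0)|h_f|$. All the $w_f$ are
nonnegative, so this part has norm at most
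\[
 \frac{Cn_0}{\ell^{3/2}\gamma(n_0)}\cdot\frac1M\sum_{f\in\mathcal F}\sqrt{w_f}
 \le Cb_*\sqrt{\bar w}.
\]
On $\{\overline W<\lambda\}$ we have $\bar w\le\lambda+|\overline W-\bar w|$. Also
$\lambda\ge k^{-1/3}$ by \eqref{eq:facts}. By \eqref{eq:UW}, the contribution to
the risk is at most $Cb_*^2(\lambda+k^{-1/2})\le Cb_*^2\lambda=Cr^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
All constants in this proof are universal. For a function $\varphi$ on $\R^n$, write
$\varphi^{\ev}(y)=\{\varphi(y)+\varphi(-y)\}/2$ and
$\varphi^{\od}=\varphi-\varphi^{\ev}$.

\emph{Step 1: reduction to the posterior mean.}
Let $Y_t=t\theta+Z_t$, where $(Z_t)$ is a standard Brownian motion, and let
$F_t(y)=\E[\theta\mid Y_t=y]$. In its own filtration, $Y$ is a Brownian motion with
bounded drift $F_t(Y_t)$. Replacing $\theta$ by $-\theta$ replaces $F_t(y)$ by
$-F_t(-y)$. Girsanov's theorem and data processing give the following bound
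\citep[see also][]{Verdu}:
\begin{equation}\label{eq:girs}
 \mathrm{KL}(\theta+Z\,\|\,-\theta+Z)\le2\int_0^1\E\|F_t^{\ev}(Y_t)\|^2dt .
\end{equation}
Fix $t\in(0,1]$ and define
\[
 \Lambda_j(y)=\E\exp\{\langle B_j,y+t\mu\rangle-t\|B_j\|^2/2\},\qquad
 u_j=\log\Lambda_j,\qquad G_j=\nabla\Lambda_j/\Lambda_j .
\]
For $v\in\R^J$, let $P_v$ be the law of $\xi$ tilted by $e^{\langle v,\xi\rangle}$.
Put $\Pi_j(v)=P_v(\xi_j=1)$, $p_j=\Pi_j(0)$ and $q_j(y)=\Pi_j(u(y))$. The vectors
$B_j$ with $\xi_j=1$ have disjoint supports, so the likelihood factorizes and
Bayes' formula gives $F_t=\sum_j(q_jG_j-p_j\E B_j)$. Thus
$F_t^{\ev}=\sum_j\Psi_j$, where
\begin{equation}\label{eq:Psi}
 \Psi_j=q_j^{\ev}(G_j^{\ev}-\E B_j)+(q_j^{\ev}-p_j)\E B_j+q_j^{\od}G_j^{\od}.
\end{equation}
The vector $\Psi_j$ vanishes outside $E_j$, and each coordinate lies in at most two
of these sets. Hence $\|F_t^{\ev}\|^2\le2\sum_j\|\Psi_j\|^2$.

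\emph{Step 2: local estimates.}
Put $\bar\kappa_j=\max_{|i-j|\le1}\kappa_i$, $\alpha_j=\alpha\bar\kappa_j$ and
$\eta_j=\eta\bar\kappa_j$, so that $\alpha_j\le\eta_j\le1$. Write
$\varphi=O_*(\epsilon)$ if, for each finite $q$, the $L^q$ norm of $\varphi$ under
$\mathcal N(0,tI_n)$ is at most $C_q\epsilon$. Such bounds multiply, by H\"older's
inequality. We claim that
\begin{equation}\label{eq:local}
 u_j^{\od}=O_*(\alpha_j),\quad u_j^{\ev}=O_*(\eta_j^2),\quad
 G_j^{\od}=O_*(\eta_j^2),\quad G_j^{\ev}-\E B_j=O_*(\alpha_j\eta_j^2).
\end{equation}
Drop the index $j$ from $B$, $\Lambda$, $u$ and $G$, and let
$T_d=\E[e^{t\langle B,\mu\rangle}B^{\otimes d}]$. Since
$|\langle B,\mu\rangle|\le3\alpha_j\eta_j$, we have
$\|T_d-\E B^{\otimes d}\|\le C\alpha_j\eta_j^{d+1}$. Hence $\|T_d\|\le C\eta_j^d$
for all $d$, and $\|T_d\|\le C\alpha_j\eta_j^{d-1}$ for odd $d$.

Put $\Lambda'=\nabla\Lambda$. The Hermite components of degree $d$ of $\Lambda$ and
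$\Lambda'$ have the parity of $d$. Their $L^2$ norms are
$t^{d/2}\|T_d\|/\sqrt{d!}$ and $t^{d/2}\|T_{d+1}\|/\sqrt{d!}$. For $q\ge2$,
hypercontractivity bounds their $L^q$ norms by $(q-1)^{d/2}$ times these
\citep[Theorem~5.10]{Janson}; the vector case follows by Minkowski's inequality.
Summing over $d$ gives
\[
 \Lambda^{\od}=O_*(\alpha_j),\quad\Lambda^{\ev}-1=O_*(\eta_j^2),\quad
 (\Lambda')^{\od}=O_*(\eta_j^2),\quad(\Lambda')^{\ev}-\E B=O_*(\alpha_j\eta_j^2).
\]
By Jensen's inequality, $1/\Lambda(y)\le\exp(4-\langle\E B,y\rangle)=O_*(1)$. So
$D=\Lambda(y)\Lambda(-y)=(\Lambda^{\ev})^2-(\Lambda^{\od})^2$ satisfies
$D-1=O_*(\eta_j^2)$ and $1/D=O_*(1)$. Now
\begin{gather*}
 2u^{\ev}=\log D,\qquad 2u^{\od}=\log\{1+2\Lambda^{\od}/\Lambda(-y)\},\\
 DG^{\od}=(\Lambda')^{\od}\Lambda^{\ev}-(\Lambda')^{\ev}\Lambda^{\od},\qquad
 DG^{\ev}=(\Lambda')^{\ev}\Lambda^{\ev}-(\Lambda')^{\od}\Lambda^{\od}.
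\end{gather*}
Together with $|\log z|\le|z-1|(1+1/z)$ and $\|\E B\|\le\alpha_j$, these identities
prove \eqref{eq:local}.

All these functions depend only on the coordinates in $E_j$, and
$\|\theta\one_{E_j}\|\le6$. On $E_j$, the likelihood ratio of $\pm Y_t$ given
$\theta$ against $\mathcal N(0,tI)$ therefore has second moment at most $e^{36}$.
By the Cauchy--Schwarz inequality, all the bounds of this step hold at $\pm Y_t$,
conditionally on $\theta$.

\emph{Step 3: decay of dependence.}
Under $P_v$, the sequence $\xi$ is a Markov chain with
$\E_v[\xi_i\mid\xi_{i-1}]=\pi_i(1-\xi_{i-1})$. Switching $\xi_i$ from one to zero
shows that $\pi_i\le e^{v_i}/(1+e^{v_i})$. The centred variables satisfy
\[
 \E_v[\tilde\xi_i\mid\xi_1,\dots,\xi_{i-1}]=-\pi_i\tilde\xi_{i-1},\qquad
 \tilde\xi_i^2=(1-2\Pi_i)\tilde\xi_i+\Pi_i(1-\Pi_i).
\]
It follows that a centred mixed moment of order two or three, with smallest index
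$a$ and largest index $b$, is at most $\prod_{a<i\le b}\pi_i$ in absolute value.
These moments are the first and second partial derivatives of the functions
$\Pi_j$.

Put $\bar\Lambda_i=\max\{1,\Lambda_i(Y_t),\Lambda_i(-Y_t)\}$ and
$\rho_i=\bar\Lambda_i/(1+\bar\Lambda_i)$. For every $v$ in the convex hull of $0$,
$u(Y_t)$ and $u(-Y_t)$, we have $\pi_i\le\rho_i$. Given $\theta$, the $\rho_i$ with
indices of equal parity are independent. By Step~2 and Jensen's inequality,
$\E[\rho_i\mid\theta]\le C/(1+C)$. Since $\rho_i\le1$, there is $c>0$ with
\[
 \Bigl\|\prod_{a<i\le b}\rho_i\Bigr\|_{L^8}\le e^{-2c(b-a)} .
\]

Let $\tilde\kappa_j=\sum_ie^{-c|i-j|}\bar\kappa_i$. From now on, all functions are
evaluated at $Y_t$. The mean value theorem between $u(Y_t)$ and $u(-Y_t)$ gives
\[
 \|q_j^{\od}\|_{L^4}\le\sum_ie^{-2c|i-j|}\|u_i^{\od}\|_{L^8}
 \le C\alpha\tilde\kappa_j .
\]
Next expand $\Pi_j(u(\pm Y_t))$ to second order about zero and average the two
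expansions. The linear term involves only $u^{\ev}$. The diameter of $\{j,i,i'\}$
is at least $(|i-j|+|i'-j|)/2$, and $\|u_i(\pm Y_t)\|_{L^8}\le C\eta_i$. Hence
\[
 \|q_j^{\ev}-p_j\|_{L^2}\le C\sum_ie^{-2c|i-j|}\eta_i^2
 +C\sum_{i,i'}e^{-c|i-j|-c|i'-j|}\eta_i\eta_{i'}\le C\eta^2\tilde\kappa_j^2 .
\]
Inserting these bounds and \eqref{eq:local} into \eqref{eq:Psi} yields
$\|\Psi_j\|_{L^2}\le C\alpha\eta^2\tilde\kappa_j^3$. Young's convolution inequality
gives $\sum_j\tilde\kappa_j^6\le C\sum_j\kappa_j^6$, and \eqref{eq:girs} finishes
the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mimic}]
Take $\xi$ as in Lemma~\ref{lem:kl}. Then $p_j=P(\xi_j=1)\ge1/5$, because the map
that sets $\xi_j=1$ and clears its neighbours is at most five-to-one. Let
$E_j=D_j\cup D_{j+1}$, so that $|E_j|\le6L$. Let $U_j$ consist of the last $L$
points of $D_j$ and the first $L$ points of $D_{j+1}$. The $U_j$ are disjoint and
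cover everything outside $D_1\cup D_{J+1}$.

Call $j$ \emph{usable} if $2C_0\eta\kappa_j\le1$, with $C_0$ specified below. Let
$c_j$ be the mean of $g$ on $D_j$, and let $g^0=\sum_jc_j\one_{D_j}$. Put
$R_j=(c_j-c_{j+1})\one_{D_{j+1}}$ for usable $j$, and $R_j=0$ otherwise. Define
\[
 \psi=g-g^0-\sum_jp_jR_j,\qquad\phi_j=\psi\one_{U_j}/p_j,\qquad
 V_j=V(\phi_j;E_j).
\]
On $E_j$, the vector $\psi$ depends only on the values of $g$ in $D_j^*$. The cell
means there differ by at most $C\alpha\kappa_j/\sqrt L$, and $g$ oscillates by at
most $\eta\kappa_j/\sqrt L$. Hence, whichever indices are usable, there is a
universal $C_0$ with
\begin{equation}\label{eq:sizes}
 \|\psi\one_{E_j}\|+\|\phi_j\|+\|R_j\|\le C_0\alpha\kappa_j,\qquad
 \|R_j\|+\sqrt{6L}\,V_j\le C_0\eta\kappa_j .
\end{equation}

Independently for each usable $j$, draw $\tau$ with probability
$|\phi_j(\tau)-\phi_j(\tau-1)|/V_j$, and set
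\[
 H_j=V_j\operatorname{sign}\{\phi_j(\tau)-\phi_j(\tau-1)\}\,
 \one_{E_j\cap[\tau,\infty)},\qquad B_j=R_j+H_j .
\]
Take $H_j=0$ if $V_j=0$, and $B_j=0$ if $j$ is not usable. Our intercept is
$\nu=g^0+\sum_j\xi_jB_j$.

The sets $E_j$ with $\xi_j=1$ are disjoint. If such a $j$ is usable, $R_j$ removes
the jump of $g^0$ inside $E_j$, and $H_j$ inserts one with at least $L$ points of
$E_j$ on each side. Thus $\nu\in\Theta_m$. The bound on $\|\nu\|_\infty$ is clear
from the construction.

For odd $d$, the entry of $\E H_j^{\otimes d}$ at $(i_1,\dots,i_d)\in E_j^d$
telescopes to $V_j^{d-1}\phi_j(\min_ai_a)$. In particular $\E H_j=\phi_j$. At most
$d(6L)^{d-1}$ tuples have a given minimum, so
\[
 \|\E H_j^{\otimes d}\|\le\sqrt d\,(\sqrt{6L}\,V_j)^{d-1}\|\phi_j\|.
\]
Also $\|B_j^{\otimes d}-H_j^{\otimes d}\|\le d\|R_j\|(\|R_j\|+\|H_j\|)^{d-1}$. By
\eqref{eq:sizes} and $d\le2^{d-1}$, Lemma~\ref{lem:kl} applies to
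$\theta=\nu-\E\nu$, with $\kappa_j$ replaced by $2C_0\kappa_j$ for usable $j$ and
by zero otherwise.

Finally, $g-\E\nu$ vanishes on the usable $U_j$ and equals $\psi$ elsewhere. An
unusable index satisfies $\kappa_j^2\le(2C_0\eta)^4\kappa_j^6$. So
\eqref{eq:sizes} gives
\[
 \|g-\E\nu\|^2\le C\alpha^2(\kappa_1^2+\kappa_J^2)+C\alpha^2\eta^4\sum_j\kappa_j^6 .
\]
Shifting $\pm\theta+Z$ by a fixed vector moves its law by at most the norm of that
vector in total variation. The triangle inequality and Pinsker's inequality give
the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x^{(1)}$ be the first column of $X$, let $0<\delta\le r$, and take $L=48\ell$,
so that $m\le L\le n/4$. If $s_*=1$, put $g=\delta x^{(1)}$. If $s_*>1$, obtain $g$
by averaging $\delta x^{(1)}$ over each window. In the second case,
\eqref{eq:anova} and the equality case of \eqref{eq:facts} give
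\begin{equation}\label{eq:approx}
 \|g-\delta x^{(1)}\|^2\le K^2\delta^2n\gamma(n_0)^2\le C(\delta/r)^2 .
\end{equation}
Set $\alpha=\delta\sqrt m\,\gamma(m)$ and $\eta=\delta/b_*$. Then $\alpha\le\eta$
and $k\alpha^2\eta^4=(\delta/r)^6$.

Each $D_j^*$ is a union of at most $384$ blocks. Averaging over windows does not
increase the distance to a constant on $D_j^*$. So \eqref{eq:anova} gives
\[
 \min_t\|(g-t)\one_{D_j^*}\|\le C\alpha\sum_{\text{blocks }I\subset D_j^*}a_I,
 \qquad
 V(g;D_j^*)\le C\delta\gamma(n_0)\sum_{\text{windows }I\subset D_j^*}a_I .
\]
When $s_*=1$, the second bound holds because $n_0=s_0$ and
$\|x_{i+1}-x_i\|^2\le2\tr S_{I^+}$ for $i\in I$. Thus Lemma~\ref{lem:mimic} applies
with
\[
 \kappa_j=C\sum_{\text{blocks }I\subset D_j^*}a_I
 +C\,\frac{n_0}{\ell}\sum_{\text{windows }I\subset D_j^*}a_I .
\]
By Jensen's inequality and regularity, $\sum_j\kappa_j^6\le Ck$. Since
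$\alpha\le\eta$, we also have
$\alpha\kappa_j\le(\alpha^2\eta^4\sum_i\kappa_i^6)^{1/6}\le C\delta/r$ for every
$j$.

Let $\nu$ be the intercept from Lemma~\ref{lem:mimic}, and let $e_1$ be the first
basis vector of $\R^p$. Consider the parameters $(-\delta e_1,\nu)$ and
$(\delta e_1,-\nu)$, with standard normal errors. By the lemma and
\eqref{eq:approx}, the two marginal laws of $y$ are within $C\delta/r$ in total
variation. Choose $\delta=cr$ so that this is at most $1/3$. The test based on the
sign of $\hat\beta_1$ then errs with probability at least $1/3$ under one of the
two laws, and an error implies $|\hat\beta_1-\beta_1|\ge\delta$. The last assertion
follows from this and Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(a) We may take $\E x_1=0$, absorbing a constant into $\nu$. The sets $\Theta_m$
decrease in $m$, so we may also assume $m\le\sqrt n$. Put
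$T=\lfloor(m^3/n)^{1/8}\rfloor$ and $\ell'=T\lfloor m/T^3\rfloor$. Then
$T\to\infty$, $T\le m^{1/8}$ and $\ell'\sim m/T^2\to\infty$.

Use frames of $T+3$ blocks of length $\ell'$, with core consisting of blocks
$2,\dots,T+1$. Frames have length $O(m/T)$, so eventually each contains at most one
change point. Put $Q_f=\Delta_f(1,T+2;T+3)$. Now call a frame good if $S_{T+3}$ is
invertible and
\[
 (\bar x_{T+2}-\bar x_1)^\top S_{T+3}^{-1}(\bar x_{T+2}-\bar x_1)\le1/\ell'.
\]
Each frame is good with probability tending to one. In a good frame, the part
$\zeta_f$ of $Q_f$ due to the errors has conditional variance at most $3/\ell'$.

Retain the good frames with $|Q_f|\le T/\sqrt{\ell'}$. Cut their cores into windows
$I$ of length $T$, and use those with $\tr S_I\le T^2$. Put $z_i=x_i-\bar x_I$ on
used windows and $z_i=0$ elsewhere, and define
$\tilde\beta=(\sum_iz_iz_i^\top)^{-1}\sum_iz_iy_i$, with $\tilde\beta=0$ if the
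matrix is singular. Note that $\sum_iz_ix_i^\top=\sum_iz_iz_i^\top$.

The expected number of unused observations is $o(n)$. Indeed, $o(n)$ observations
lie outside the cores, and $O(n/T)$ lie in frames with a change point. A good frame
without a change point is rejected with probability at most $3/T^2$. A window fails
the trace condition with probability $O(1/T)$. By the Cauchy--Schwarz inequality
and $\E\|\bar x_I\|^2=\tr\Sigma/T$, it follows that
\[
 \E\sum_i\|z_i-x_i\|^2=o(n).
\]
Thus $n^{-1}\sum_iz_iz_i^\top\to\Sigma$ in probability. Given $(X,\nu)$, the $z_i$
are independent of the core errors, and they vanish outside the cores. Treating
these two sets of indices separately gives
$\sum_i(z_i-x_i)\varepsilon_i=o_P(\sqrt n)$.

It remains to bound $\sum_iz_i\nu_i$. At most $n/m$ cores contain a change point.
If such a core is retained, it contributes at most $T^{3/2}|h_f|$, and
$|h_f|\le T/\sqrt{\ell'}+|\zeta_f|$. Hence
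\[
 \E\Bigl\|\sum_iz_i\nu_i\Bigr\|\le\frac nm\,T^{3/2}\,\frac{T+2}{\sqrt{\ell'}}
 =O(T^{7/2}n\,m^{-3/2})=O(\sqrt{n/T}).
\]
All these bounds are uniform, and the expansion follows.

(b) Pass to a subsequence along which $m^3/n$ is bounded. Fix $t>0$ and put
$\delta=t/\sqrt n$. Given $X$, apply Lemma~\ref{lem:mimic} with $L=m$,
$g=\delta x^{(1)}$, $\alpha=\delta\sqrt m$, $\eta=\delta m^{3/2}$ and
\[
 \kappa_j=(\tr S_{D_j^*}/m)^{1/2}+V(x^{(1)};D_j^*)/m .
\]
The moments $\E\kappa_j^6$ are bounded, $\alpha\to0$, and
$k\alpha^2\eta^4=t^6(m^3/n)^2$. Let $P_\pm$ be the laws of $(X,y)$ under
$(\pm\delta e_1,\mp\nu)$. Averaging over $X$ gives
$\limsup d_{\mathrm{TV}}(P_+,P_-)\le C't^3$, with $C'$ independent of $t$.

The supposed convergence would give
\[
 P_+(\hat\beta_1>0)-P_-(\hat\beta_1>0)\to2\Phi(t/\sqrt{\Gamma_{11}})-1,
\]
where the limit is one if $\Gamma_{11}=0$. For small $t$ this exceeds $C't^3$,
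which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Here constants may also depend on $m$ and $\overline\mu-\underline\mu$. By
Proposition~\ref{prop:design}(a), Assumption~\ref{as:design} holds with probability
tending to one. For large $n$ we have $s_*=1$ and $r\asymp n^{-1/6}$.

For the upper bound, omit Step~1: let $\mathcal F$ be the set of all good frames
and $M=|\mathcal F|\asymp n$. Put $w_f=\ell d_1d_2$ as in the proof of
Lemma~\ref{lem:frame}. That proof shows that $W_f-w_f$ and
$W_f(\hat b_{f,9}-\beta)$ are multilinear polynomials in the errors of frame $f$,
without constant term. They have boundedly many terms and bounded coefficients. A
product of distinct martingale differences from one frame has second moment at most
one and has mean zero given the earlier frames. So different frames are orthogonal,
and \eqref{eq:UW} holds. The rest of the proof of Theorem~\ref{thm:upper} uses only
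that the errors are uncorrelated.

For the lower bound, the finite sixth moment gives $\max_i\|x_i\|=o_P(n^{1/6})$.
The intercepts $\pm\nu$ in the proof of Theorem~\ref{thm:lower} therefore satisfy
$\|\nu\|_\infty\le CL\delta\max_i\|x_i\|=o_P(1)$. Add
$(\underline\mu+\overline\mu)/2$ to both. This leaves the total variation distance
unchanged and, with probability tending to one, puts both in
$[\underline\mu,\overline\mu]^n$.
\end{proof}

\end{document}
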